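# EXACT OBSERVATION GUIDANCE FOR FUNCTIONAL FLOW MATCHING ON KORTEWEG–DE VRIES SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the exact guidance field of Functional Flow Matching is really intractable when the data solve the Korteweg–de Vries equation. For pointwise least-squares observations it is not. The equation makes $u^2$ a linear function of the trajectory, so the exact guided velocity is given by one evaluation of the unguided velocity at a translated input. This holds for every bounded prior on decaying solutions, every guidance strength, and every layout of point sensors. For forward and inverse problems, a model of two time slices suffices. We then prove a converse. On any open family of $N$-solitons with $N\ge2$, an analytic energy that observes finitely many times on a bounded interval can be imposed by a translation only if it is a pointwise quadratic. We also obtain a sampling bound whose discretization term is independent of the guidance strength, and a forecast that uses a single evaluation. The results are theoretical.

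## 1 INTRODUCTION

### 1.1 GUIDED GENERATION OF SOLITONS

Functional Flow Matching (FFM) transports a Gaussian measure to a distribution $\nu$ of functions (Kerrigan et al., 2024). Energy guidance changes the target to $\nu'\propto e^{-J}\nu$ without retraining (Feng et al., 2025). Anonymous (2026) derives the exact guidance field in function space and studies it for solitons of the Korteweg–de Vries equation (KdV). That field is an integral against a posterior measure, so it is replaced there by a first-order expansion at the posterior mean. Approximations of this kind are biased in general (Geyfman et al., 2026).

The expansion makes no use of the equation that the data satisfy. This raises a question: *for which energies does KdV itself make the exact field computable from the unguided one?*

### 1.2 EXACT GUIDANCE FOR GENERAL PRIORS

For general priors, conditioning on Gaussian observations is intractable under standard complexity assumptions (Gupta et al., 2024; Bruna & Han, 2024). This remains true with exact scores and one linear measurement (Moitra et al., 2026).

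Exact formulas are known for two classes of energies. A linear energy translates the input of the score (Moitra et al., 2026). An isotropic quadratic energy, which corresponds to observing the entire sample, also changes the noise level (McDonald, 2026). On data of constant norm the two classes coincide (Karczewski et al., 2026). Partial observations belong to neither class, and in general they require an anisotropic denoiser that unconditional training does not provide (Mammadov et al., 2026).

### 1.3 CONSERVATION LAWS

Squared distances become affine when points are lifted to a paraboloid, a standard device in computational geometry (Edelsbrunner & Seidel, 1986). Our starting point is that the KdV flow performs this lift. Its flux contains $u^2$, and its center of mass obeys the Galilean conservation law (Miura et al., 1968). These identities and the formula for linear energies are known. To our knowledge, their consequence for guidance is new, as is the converse below.

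### 1.4 CONTRIBUTIONS

First, we show that observation guidance for KdV is exactly a translation, and that the guided flow exists and has the intended law (Theorem 1). This covers the continuum versions of the forecasting and endpoint-conditioning problems of Anonymous (2026). Second, we classify the analytic observation energies that admit a translation on multi-soliton data (Theorem 2). This is the main technical result. Third, we derive error bounds for sampling and forecasting, and exhibit incorrect forecasts that penalties evaluated at the mean cannot detect.

## 2 METHOD

### 2.1 KORTEWEG–DE VRIES EQUATION

On $\Omega=[0,T]\times\mathbb R$ we consider

$$\partial_\tau u+\partial_x(\partial_{xx}u+u^2)=0.\tag{1}$$

Let $\mathcal S$ be the space of smooth functions on $\Omega$ for which all the norms $\|U\|_{(p)}=\max_{|\alpha|\le p}\sup_\Omega(1+|x|)^p|\partial^\alpha U|$ are finite. A *solution* is a real solution of (1) in $\mathcal S$. We write $f_\tau=f(\tau,\cdot)$.

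**Solitons.** Let $\mathcal P=\{(k,\epsilon):0<k_1<\dots<k_N,\ \epsilon_j>0\}$. Put $E_j=e^{k_jx-k_j^3\tau}$ and $A_{ij}=(k_i-k_j)^2/(k_i+k_j)^2$. The $N$-soliton with speeds $k_j^2$ is (Hirota, 1971)

$$u_{k,\epsilon}=6\,\partial_x^2\log F,\qquad F=\sum_{S\subseteq\{1,\dots,N\}}\ \prod_{i<j\text{ in }S}A_{ij}\prod_{j\in S}\epsilon_jE_j.\tag{2}$$

The one-soliton profile and its Fourier transform are

$$q_k(x)=\tfrac32k^2\operatorname{sech}^2(kx/2),\qquad \widehat{q_k}(\xi)=\int e^{-i\xi x}q_k\,dx=\frac{6\pi\xi}{\sinh(\pi\xi/k)}.\tag{3}$$

**Two linear identities.** Integrating (1) in $x$ gives

$$u^2=\mathcal Lu,\qquad \mathcal Lf:=-\partial_{xx}f-\int_{-\infty}^x\partial_\tau f\,dx'.\tag{4}$$

Multiplying (1) by $x$ and integrating gives $\frac{d}{d\tau}\int xu\,dx=\int u^2dx$. The right side is conserved, so

$$\|u_0\|_{L^2}^2=\|u_T\|_{L^2}^2=\frac1T\int x\,(u_T-u_0)\,dx.\tag{5}$$

### 2.2 FUNCTIONAL FLOW MATCHING

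**Setting.** Let $\mathcal F$ be a separable Hilbert space of functions on $\Omega$ (the *trajectory* representation) or on $\{0,T\}\times\mathbb R$ (the *joint* representation). Let $\mu_0=\mathcal N(0,C_0)$, with $C_0$ injective and trace-class, and let $\mathcal H$ be its Cameron–Martin space. We assume throughout:

- **(H1)** $\mathcal S$ maps continuously into $\mathcal H$, and $\nu$ is concentrated on solutions with $\|f\|_{\mathcal H}\le R$.
- **(H2)** For each represented time $\tau$, the map $f\mapsto(1+x^2)f_\tau$ is bounded from $\mathcal H$ to $L^2(\mathbb R)$.

For point sensors in the trajectory representation we also use:

- **(H3)** The maps $f\mapsto f$ and $f\mapsto\mathcal Lf$ are bounded from $\mathcal H$ to $C_b(\Omega)$.

For example, take $\mathcal F=L^2$ and a Matérn kernel multiplied by $(1+x^2)^{-1}(1+x'^2)^{-1}$. Then $\mathcal H=(1+x^2)^{-1}H^s$ for some Sobolev index $s$. This space meets the requirements of (H1) and (H2), and those of (H3) when $s>3$.

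**Velocity fields.** Fix $\sigma_{\min}\in(0,1)$ and put $\sigma_t=1-(1-\sigma_{\min})t$. Let $\mu_t$ be the law of $g=tf+\sigma_t\xi$, where $f\sim\nu$ and $\xi\sim\mu_0$ are independent. The FFM velocity is

$$v_t(g)=\frac{\hat g_1(t,g)-(1-\sigma_{\min})g}{\sigma_t},\qquad \hat g_1(t,g)=\mathbb E[f\mid g].\tag{6}$$

Appendix A defines it at every point of a linear subspace $\mathcal G\supset\mathcal H$ of full measure.

Energies $J$ are always bounded on the data. We denote by $\mu_t'$, $\hat g_1'$ and $v_t'$ the corresponding objects for $\nu'\propto e^{-J}\nu$. Thus $v_t'-v_t$ is the exact guidance field of Anonymous (2026, Theorem 1).

### 2.3 GUIDANCE BY TRANSLATION

We consider two observation energies, each paired with a linear functional $\ell$.

**Endpoint observations.** In either representation, for $\tau\in\{0,T\}$, $y\in L^2(\mathbb R)$ and $\lambda>0$, let

$$J(f)=\lambda\|f_\tau-y\|_{L^2}^2,\qquad \ell(f)=\frac\lambda T\int x(f_T-f_0)\,dx-2\lambda\int yf_\tau\,dx.\tag{7a}$$

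**Sensor observations.** Under (H3), for a finite measure $w$ on $\Omega$ and $y\in L^2(w)$, let

$$J(f)=\int(f-y)^2\,dw,\qquad \ell(f)=\int(\mathcal Lf-2yf)\,dw.\tag{7b}$$

This includes arbitrary masks, and point sensors with independent Gaussian errors of unequal variances.

In both cases $\ell$ is bounded on $\mathcal H$. Let $h\in\mathcal H$ satisfy $\ell=\langle h,\cdot\rangle_{\mathcal H}$.

**Theorem 1 (Exact observation guidance).** *Let $J$ be given by (7a) or (7b). For every $t\in(0,1]$ and $g\in\mathcal G$,*

$$v_t'(g)=v_t\Big(g-\frac{\sigma_t^2}{t}h\Big)-(1-\sigma_{\min})\frac{\sigma_t}{t}\,h.\tag{8}$$

*For each $\xi\in\mathcal G$, the equation $\partial_tg_t=v_t'(g_t)$, $g_0=\xi$, has a unique absolutely continuous solution on $[0,1]$ with values in $\mathcal G$. If $\xi\sim\mu_0$, then $g_t\sim\mu_t'$. In particular, $g_1\sim\nu'*\mathcal N(0,\sigma_{\min}^2C_0)$.*

The proof is in Appendix A. Formula (8) needs no Jacobian or posterior integral, and $h$ does not depend on $\nu$. For instance, for forecasting in the joint representation with two independent channels of covariance kernel $C$,

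$$h_0(x)=-\lambda\int C(x,x')\Big(\frac{x'}T+2y(x')\Big)dx',\qquad h_T(x)=\frac\lambda T\int C(x,x')\,x'\,dx'.$$

### 2.4 ENERGIES THAT ADMIT A TRANSLATION

Multi-solitons form a finite-dimensional family and satisfy infinitely many conservation laws. One might therefore expect many other energies to admit a formula like (8). The next theorem shows that they do not.

Call $\nu$ an *open $N$-soliton ensemble* if it is the law of $u_{k,\epsilon}$ for random parameters whose support in $\mathcal P$ has an interior point. Let $\Gamma=\{\tau_1,\dots,\tau_L\}\times I$, where the $\tau_i$ are distinct represented times and $I$ is a compact interval.

**Theorem 2 (Classification).** *Let $N\ge2$, let $\nu$ be an open $N$-soliton ensemble, and let $J(f)=\Phi(f|_\Gamma)$ with $\Phi:C(\Gamma)\to\mathbb R$ real-analytic. Suppose that (8) holds for some $h\in\mathcal H$, at one time $t\in(0,1]$, for $\mu_t$-a.e. $g$. Then there is a finite signed measure $w$ on $\Gamma$ such that*

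$$\tfrac12D^2\Phi(0)[\phi,\psi]=\int\phi\psi\,dw\qquad\text{for all }\phi,\psi\in C(\Gamma),\tag{9}$$

*and, for every $N$-soliton $u$,*

$$J(u)=\Phi(0)+D\Phi(0)[u|_\Gamma]+\int u^2\,dw.\tag{10}$$

*In the joint representation, $w=0$. Conversely, in the trajectory representation under (H3), every energy of the form (10) satisfies (8) for some $h$.*

The proof is in Appendix B. Equation (9) excludes correlated sensor errors, and observations of finitely many local averages or Fourier coefficients. For one sensor, (10) excludes every analytic non-quadratic loss. The theorem also separates the two representations: a joint model can be translated onto a complete endpoint observation, but not onto point sensors.

The hypothesis $N\ge2$ is needed. One-solitons satisfy

$$\tfrac{10}3u^3=-(4\partial_x^{-1}\partial_\tau+\partial_{xx})\mathcal Lu,\qquad\partial_x^{-1}=\int_{-\infty}^x.$$

Thus cubic losses also admit translations on them, if the elements of $\mathcal H$ are sufficiently smooth and decaying.

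## 3 APPLICATIONS

Proofs for this section are in Appendix C.

### 3.1 SAMPLING WITH FINITELY MANY EVALUATIONS

Let $D(t,g)\in\mathcal H$ be a measurable approximation of the *unguided* mean $\hat g_1(t,g)$. Put $\Delta=1/(K\sigma_{\min}^2)$ and $s_j=j\Delta$, and define $t_j$ by $(t_j/\sigma_{t_j})^2=s_j$. With independent $\xi_j\sim\mu_0$, set $\eta_1=\sqrt\Delta\,\xi_0$ and

$$\eta_{j+1}=\eta_j+\Delta\,D\Big(t_j,\frac{t_j}{s_j}(\eta_j-h)\Big)+\sqrt\Delta\,\xi_j,\qquad1\le j<K.$$

Combining Theorem 1 with the argument of Reeves & Pfister (2025) gives the following bound.

**Corollary 1 (Sampling error).** *For $J$ as in Theorem 1,*

$$D_{\rm KL}\big(\mu_1'\,\|\,\mathrm{Law}(\sigma_{\min}^2\eta_K)\big)\le\frac{R^2+\sum_{j=1}^{K-1}\varepsilon_j^2}{2K\sigma_{\min}^2},$$

*where $\varepsilon_j^2=\mathbb E_{g\sim\mu'_{t_j}}\|(D-\hat g_1)(t_j,\,g-\sigma_{t_j}^2h/t_j)\|_{\mathcal H}^2$.*

With the exact field, the number of evaluations is therefore independent of $\lambda$, of $y$, and of the number of sensors.

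For a learned field, the errors $\varepsilon_j$ are measured at translated inputs. For finitely many sensors these inputs can be included in training: draw $f\sim\nu$, simulate its noisy readings $y$, and regress $f$ on $tf+\sigma_t\xi-\sigma_t^2h/t$. By Theorem 1 the minimizer is still the unconditional $\hat g_1$. The excess risk at time $t_j$ is the average of $\varepsilon_j^2$ over $y$. The translated input plays the role of the pivot of Mammadov et al. (2026), but the noise covariance does not change.

### 3.2 FORECASTING WITH ONE EVALUATION

**Corollary 2 (Forecast error).** *Let $u$ be a solution and use (7a) with $\tau=0$ and $y=u_0$. Fix $t\in(0,1]$ and put $\hat u=\hat g_1(t,-\sigma_t^2h/t)$. For every represented time $\tau$ and every $\varrho>0$,*

$$\|\hat u_\tau-u_\tau\|_{L^2}^2\le e^{2T\|\partial_xu\|_\infty}\left[\varrho^2+\frac1\lambda\left(\frac{t^2R^2}{2\sigma_t^2}+\log\frac1{\nu\{\|f_0-y\|_{L^2}\le\varrho\}}\right)\right].$$

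Suppose that $\nu$ is an $N$-soliton ensemble whose parameter density is bounded below near the parameters of $u$. The probability above is then at least $c\varrho^{2N}$ for small $\varrho$. Taking $\varrho^2=1/\lambda$ gives a squared error $O(\lambda^{-1}\log\lambda)$. Hence the unconditional velocity, at any single generative time and at an input affine in $u_0$, approximates the solution operator on the ensemble.

### 3.3 COMPARISON WITH COVARIANCE-BASED GUIDANCE

To first order in $h$, equation (8) is the covariance-based guidance of Anonymous (2026, equation 17), with $h$ in place of $C_0\nabla J(\hat g_1)$. The two differ because $J(\hat g_1)$ omits the posterior variance. Under (H3), averaging (4) gives that variance explicitly, as in Reynolds averaging:

$$\operatorname{Var}\big(f(\tau,x)\mid g\big)=(\mathcal L\hat g_1-\hat g_1^{\,2})(\tau,x).$$

Penalizing the drift of mass, momentum and energy does not recover this information.

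**Proposition 1 (Undetected averages).** *Let $N\ge2$, $y=u_{k,\epsilon}(0,\cdot)$ and $\kappa=\sum_jk_j$. There is a probability density $\varpi$ with $y=\varpi*q_\kappa$.*

Consequently, $y(x-\kappa^2\tau)$ is an average of exact one-soliton solutions. It has the prescribed initial value and conserves every translation-invariant quantity, so both the observation penalty and the invariant penalty vanish on it. However, the affine energy $\ell+\lambda\|y\|_{L^2}^2$ from (7a) takes the value $6\lambda(\kappa^3-\sum_jk_j^3)>0$. Thus the average is not a solution, and the affine energy detects this.

### 3.4 BOUNDED DOMAINS AND OTHER EQUATIONS

The proof of Theorem 1 uses the equation only to show that $J-\ell$ is constant on the data. Suppose instead that $|J-\ell-c|\le\delta$ there. Then (8) is exact for $\nu''\propto e^{-\ell}\nu$, and

$$e^{-2\delta}\le d\nu''/d\nu'\le e^{2\delta}.$$

On a window $[x_a,x_b]$, with any boundary conditions, integrating (1) from $x$ to $x_b$ shows that $u^2(\tau,x)-u^2(\tau,x_b)$ is linear in $u$. For sensors one can therefore take $\delta=w(\Omega)\sup u(\tau,x_b)^2$, with the supremum over times and data. This is exponentially small in the distance from the solitons to $x_b$.

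The sensor formula also extends to $\partial_\tau u+\mathcal Du+\partial_x(u^2)=0$ with $\mathcal D$ linear, whenever $-\partial_x^{-1}(\partial_\tau+\mathcal D)$ satisfies (H3) in place of $\mathcal L$. The viscous Burgers equation is an example.

## 4 CONCLUSIONS

For KdV data, exact guidance by pointwise least squares costs the same number of velocity evaluations per step as unguided sampling. On multi-soliton ensembles, pointwise quadratics are the only analytic energies of finitely many bounded time slices that can be imposed by a translation. Both facts come from the quadratic flux: it linearizes $u^2$, and the two-soliton interaction rules out the other energies in this class.

## 5 LIMITATIONS

We report no experiments. Formula (8) concerns the exact velocity, and for small $t$ or large $\lambda$ it queries inputs far from the usual training distribution. A conventionally trained network need not be accurate there. Corollary 1 identifies the accuracy required, but does not prove that training attains it. Gridded data satisfy (4) and (5) only approximately. Finally, Theorem 2 classifies exact translations; it is not a complexity lower bound and does not exclude approximate ones.

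## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. It has not been independently refereed.

# APPENDIX

## A EXACT GUIDANCE

### A.1 PRELIMINARY RESULTS

Let $(e_i)$ be an $\mathcal H$-orthonormal eigenbasis of $C_0$. The coordinates $g^i=\langle g,e_i\rangle_{\mathcal H}$ extend continuously to $\mathcal F$, and under $\mu_0$ they are independent standard Gaussians. Put $\Pi_ng=\sum_{i\le n}g^ie_i$ and $[f,g]_n=\sum_{i\le n}f^ig^i$.

Let $\mathcal G$ consist of those $g$ for which $[f,g]=\lim_n[f,g]_n$ exists for $\nu$-a.e. $f$ and

$$\int\exp\big(c\sup_n|[f,g]_n|\big)\,d\nu(f)<\infty\qquad\text{for every }c>0.$$

For $r\ge0$ and $\eta\in\mathcal G$, define a probability measure and its mean by

$$\nu^{r,\eta}(df)\propto e^{[f,\eta]-r^2\|f\|_{\mathcal H}^2/2}\,\nu(df),\qquad m(r,\eta)=\int f\,\nu^{r,\eta}(df).\tag{11}$$

Since $J$ is bounded on the data, $\nu'$ has the same space $\mathcal G$. Denote its mean map by $m'$.

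**Lemma 1.** *The set $\mathcal G$ is a Borel linear subspace containing $\mathcal H$, and $\mu_t(\mathcal G)=\mu_t'(\mathcal G)=1$. The map $m$ is continuous in $r$, and for $a\in\mathcal H$,*

$$\|m(r,\eta)\|_{\mathcal H}\le R,\qquad\|m(r,\eta+a)-m(r,\eta)\|_{\mathcal H}\le R^2\|a\|_{\mathcal H}.$$

*Moreover, $\hat g_1(t,g):=m(t/\sigma_t,\,tg/\sigma_t^2)$ is a version of the posterior mean.*

*Proof.* Measurability follows from Tonelli's theorem. Linearity and $\mathcal H\subset\mathcal G$ follow from the Cauchy–Schwarz inequality.

For $\|f\|_{\mathcal H}\le R$ and $\xi\sim\mu_0$, the martingale $[f,\xi]_n$ converges almost surely. Doob's $L^2$ inequality, applied to $e^{c|[f,\xi]_n|/2}$, gives

$$\mathbb E\exp\big(c\sup_n|[f,\xi]_n|\big)\le8e^{c^2R^2/2}.$$

By Fubini's theorem $\mu_0(\mathcal G)=1$. Hence $tf+\sigma_t\xi\in\mathcal G$ almost surely, under either prior.

Dominated convergence gives continuity in $r$. It also shows that the derivative of $m$ along $a$ is $\operatorname{Cov}_{\nu^{r,\eta}}(f,\langle f,a\rangle_{\mathcal H})$, whose norm is at most $R^2\|a\|_{\mathcal H}$.

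By the Cameron–Martin theorem, the density of $\mathcal N(tf,\sigma_t^2C_0)$ with respect to $\mathcal N(0,\sigma_t^2C_0)$ is the exponential in (11), with $r=t/\sigma_t$ and $\eta=tg/\sigma_t^2$. Bayes' rule gives the last assertion. □

Lipschitz continuity along $\mathcal H$ for bounded priors is used in a similar way by Pidstrigach et al. (2024).

### A.2 PROOF OF THEOREM 1

**The translation.** By (4) and (5), $J=\langle h,\cdot\rangle_{\mathcal H}+c$ on solutions, where $c=\lambda\|y\|_{L^2}^2$ or $c=\int y^2dw$. Thus (11) gives

$$m'(r,\eta)=m(r,\eta-h),\qquad\text{that is,}\qquad\hat g_1'(t,g)=\hat g_1(t,g-\sigma_t^2h/t).\tag{12}$$

This step is the linear-tilt identity of Moitra et al. (2026) in function space. Substituting (12) into (6) yields (8).

**Existence and uniqueness.** Put $r=t/\sigma_t$ and $z_r=g_t/\sigma_t$. Since $dr/dt=\sigma_t^{-2}$, the guided equation is equivalent to

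$$z_r=\xi+\int_0^rm'(s,sz_s)\,ds,\qquad0\le r\le\sigma_{\min}^{-1}.\tag{13}$$

Every solution has $z_r-\xi\in\mathcal H$. By Lemma 1, the equation for $z_r-\xi$ has a bounded, continuous right side that is uniformly Lipschitz on $\mathcal H$. Picard's theorem gives a unique solution.

**The law.** Let $m_n$ be the mean map of $(\Pi_n)_\#\nu'$, and let $z^n$ solve (13) with $m_n$ in place of $m'$. Take $f\sim\nu'$ and $\xi\sim\mu_0$ independent.

The law of $\Pi_n(rf+\xi)$ solves the continuity equation in $\mathbb R^n$ with the bounded Lipschitz velocity $z\mapsto m_n(r,rz)$. Such a solution is the pushforward of its initial value by the flow (Ambrosio et al., 2008, Proposition 8.1.8). The other coordinates are independent and do not move. Hence $z_r^n$ has the law of $r\Pi_nf+\xi$.

By the definition of $\mathcal G$ and dominated convergence, $m_n\to m'$ in $\mathcal H$ at each point $(r,\eta)$. Grönwall's inequality and bounded convergence give

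$$\|z_r^n-z_r\|_{\mathcal H}\le e^{R^2r^2/2}\int_0^r\|(m_n-m')(s,sz_s)\|_{\mathcal H}\,ds\longrightarrow0.$$

Therefore $z_r$ has the law of $rf+\xi$, and $g_t=\sigma_tz_r\sim\mu_t'$. □

## B CLASSIFICATION OF TRANSLATION ENERGIES

The converse assertion of Theorem 2 follows from (4) and (12). For the direct assertion, assume its hypotheses and put $\ell=\langle h,\cdot\rangle_{\mathcal H}$.

### B.1 PRELIMINARY RESULTS

**Lemma 2.** *There is a constant $c$ such that*

$$J(u_{k,\epsilon})=\ell(u_{k,\epsilon})+c\qquad\text{for all }(k,\epsilon)\in\mathcal P.\tag{14}$$

*Proof.* Let $\nu''\propto e^{-\ell}\nu$, with mean map $m''$, and put $r=t/\sigma_t$. By (6) and (11), the hypothesis says that $m'(r,\eta)=m''(r,\eta)$ for almost every $\eta=tg/\sigma_t^2$.

The measure $\mu_t$ is equivalent to $\mathcal N(0,\sigma_t^2C_0)$, so its null sets are invariant under translations by $\mathcal H$. Hence, for some $\eta_0\in\mathcal G$, equality holds at $\eta_0+a$ for all $a$ in a countable dense subset of $\mathcal H$. By Lemma 1 it holds for all $a\in\mathcal H$.

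As functions of $a$, the two sides are the gradients of the logarithmic Laplace transforms of $(\nu')^{r,\eta_0}$ and $(\nu'')^{r,\eta_0}$. These measures therefore coincide. Comparing their densities gives $J=\ell+c$ $\nu$-a.e.

The map $(k,\epsilon)\mapsto u_{k,\epsilon}$ is real-analytic on $\mathcal P$ in every norm $\|\cdot\|_{(p)}$. Indeed, under a small complex perturbation of the parameters, $F$ has no zeros for bounded $x$ by continuity, and one term of (2) dominates exponentially for large $|x|$.

By continuity, (14) holds on the support of the parameters, which contains an open set. Since $\mathcal P$ is connected, analyticity extends it to $\mathcal P$. □

Subtract $\Phi(0)+D\Phi(0)$ from $\Phi$, subtract $D\Phi(0)[\,\cdot\,|_\Gamma]$ from $\ell$, and adjust $c$. From now on,

$$\Phi(0)=0,\qquad D\Phi(0)=0,\qquad|\ell(U)|\le C\|U\|_{(p)}\ \text{ on }\mathcal S$$

for some integer $p$, and (14) still holds. Linear and bilinear forms are extended to complex arguments.

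We would like to expand (14) in powers of $\epsilon$. This expansion converges only on a left half-line, so we first show that $\ell$ is polynomial in $x$ far to the right.

**Lemma 3.** *There is $x_*$ such that $\ell(\partial_x^{p+1}U)=0$ for every $U\in\mathcal S$ supported in $\{x\ge x_*\}$.*

*Proof.* **Reduction to one soliton.** Write $F=F_0+\epsilon_1E_1F_1$, where $F_0$ and $F_1$ do not involve $\epsilon_1$, and put $W=F_1/F_0$. Then $\prod_{j>1}A_{1j}\le W\le1$. Each derivative of $\log F_0$ or $\log F_1$ is a cumulant of a distribution on a fixed finite set. Hence $\log W$ and all its derivatives are bounded, uniformly in $\epsilon_2,\dots,\epsilon_N$.

If two $N$-solitons differ only in their first phases $\epsilon_1$ and $\epsilon_1'$, their difference is

$$6\,\partial_x^2\big[\Theta(k_1x-k_1^3\tau+\log W)\big],\qquad\Theta(s)=\log\frac{1+\epsilon_1e^s}{1+\epsilon_1'e^s}.$$

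All derivatives of $\Theta$ decay exponentially, so these differences are bounded in $\mathcal S$. As $\epsilon_2,\dots,\epsilon_N\to0$, we have $W\to1$ locally with all derivatives. The differences therefore converge in $\mathcal S$, while the two solutions converge on $\Gamma$ to one-solitons.

Passing to the limit in (14), we find that for each $k>0$ the quantity $\ell(u^z)-J(u^z)$ is independent of $z\in\mathbb R$, where $u^z=q_k(x-k^2\tau-z)$.

**The imaginary period.** The function $G(z)=\ell(u^z)$ is holomorphic for $|\operatorname{Im}z|<\pi/k$. On the other hand, $J(u^z)$ is a holomorphic function of $e^{-kz}$ when this number is small. Hence $G$ continues to a $2\pi i/k$-periodic holomorphic function on a half-plane $\operatorname{Re}z>z_0$. We can choose $z_0$ uniformly for $k\in[1,2]$.

For $\phi\in C_c^\infty(z_0,\infty)$ and $0<s<\pi/k$, equation (3) gives

$$\int\phi(z)\big[G(z+is)-G(z-is)\big]dz=\ell\big(\phi_s(x-k^2\tau)\big),\qquad\widehat{\phi_s}=12\pi\xi\,\frac{\sinh(s\xi)}{\sinh(\pi\xi/k)}\,\widehat\phi.$$

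As $s\uparrow\pi/k$, the left side tends to zero by periodicity, and $\phi_s\to-12\pi i\phi'$ in the Schwartz space. Therefore

$$\ell\big(\phi'(x-c\tau)\big)=0\qquad\text{for all }c\in[1,4].$$

**Varying the speed.** Differentiating $j$ times at $c=1$ gives $\ell(\tau^j\phi^{(j+1)}(x-\tau))=0$. Thus the distribution $\phi\mapsto\ell(\tau^j\phi(x-\tau))$ is a polynomial on $(z_0,\infty)$. Its value on $\phi(\cdot-z)$ is $O(z^p)$ as $z\to\infty$, so its degree is at most $p$, for every $j$.

It follows that $\ell\circ\partial_x^{p+1}$ annihilates all the functions $\tau^j\phi(x-\tau)$. Their closed span in $\mathcal S$ contains every function supported in $\{x\ge z_0+T+1\}$. □

Enlarge $x_*$ so that $I\subset(-\infty,x_*)$. Choose a smooth cutoff $\chi(x)$ equal to $1$ for $x\le x_*$ and to $0$ for $x\ge x_*+1$. For $\kappa>0$ and $\omega\in\mathbb C$, define

$$\Lambda(\kappa,\omega)=\kappa^{-p-1}\,\ell\big(\partial_x^{p+1}(\chi e^{\kappa x-\omega\tau})\big).$$

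For fixed $\kappa$ we have $\Lambda(\kappa,\omega)=\langle\alpha_\kappa,e^{-\omega\tau}\rangle$, where $\alpha_\kappa$ is a distribution supported in $[0,T]$.

For small $\epsilon$, expanding the logarithm in (2) gives $\chi u_{k,\epsilon}=\chi\sum_{n\ne0}a_n(k)\epsilon^nE^n$. The sum is over multi-indices and converges in $\mathcal S$. We write $k^3=(k_j^3)_j$.

**Lemma 4.** *For fixed $k$ and small $\epsilon$,*

$$J(u_{k,\epsilon})=\sum_{n\ne0}a_n(k)\,\Lambda(n\cdot k,\,n\cdot k^3)\,\epsilon^n.\tag{15}$$

*Proof.* Translating $x$ by $z$ replaces $\epsilon_j$ by $e^{k_jz}\epsilon_j$. Differentiate (14) $p+1$ times in $z$ at $z=0$.

On the left, the Taylor coefficient of $\epsilon^n$ is multiplied by $(n\cdot k)^{p+1}$. By Lemma 3, the right side becomes $\ell(\partial_x^{p+1}(\chi u_{k,\epsilon}))$. Its coefficient of $\epsilon^n$ is $(n\cdot k)^{p+1}a_n\Lambda(n\cdot k,n\cdot k^3)$.

Since $n\cdot k>0$ for $n\ne0$, the coefficients in (15) agree. The constant term is $\Phi(0)=0$. □

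**Lemma 5.** *Let $\alpha$ be a distribution supported in $[0,T]$. Suppose that $\langle\alpha,e^{-\omega\tau}\rangle=\sum_ie^{-\tau_i\omega}Q_i(\omega)$, where the $Q_i$ are entire functions of exponential type zero. Then each $Q_i$ is a polynomial.*

*Proof.* Taking Laplace transforms in $\omega\in(0,\infty)$ gives, for $\operatorname{Re}z>0$,

$$\langle\alpha,(z+\tau)^{-1}\rangle=\sum_i\sum_{n\ge0}Q_i^{(n)}(0)\,(z+\tau_i)^{-n-1}.$$

Since the types are zero, the right side is holomorphic off the points $-\tau_i$. A compactly supported distribution is, up to a constant factor, the jump of its Cauchy transform across the real axis. Hence $\alpha$ is supported in $\{\tau_i\}$ and is a finite sum of derivatives of Dirac masses. The left side is then rational, so each Laurent series on the right terminates. □

We also use Borel's theorem in the following form (Yang & Yi, 2003, Theorem 1.51). *Let $d\ge1$ be an integer, let $\gamma_1,\dots,\gamma_n$ be distinct numbers, and let $G_1,\dots,G_n$ be entire functions of order less than $d$. If $\sum_iG_i(s)e^{\gamma_is^d}\equiv0$, then every $G_i$ vanishes identically.*

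### B.2 PROOF OF THEOREM 2

**The two-soliton coefficient.** Put $B=\frac12D^2\Phi(0)$. In the expansion of $u_{k,\epsilon}$, the coefficient of $\epsilon_jE_j$ is $6k_j^2$. The coefficient of $\epsilon_1\epsilon_2E_1E_2$ is

$$6(k_1+k_2)^2(A_{12}-1)=-24k_1k_2.$$

Comparing coefficients of $\epsilon_1\epsilon_2$ in (15) gives, for all $0<k_1<k_2$,

$$\Lambda(k_1+k_2,\,k_1^3+k_2^3)=-3k_1k_2\,B(E_1,E_2).\tag{16}$$

Fix $\kappa>0$ and write $k_1=\kappa/2-s$ and $k_2=\kappa/2+s$. Then

$$k_1^3+k_2^3=\omega(s):=\kappa^3/4+3\kappa s^2,\qquad-3k_1k_2=\omega(s)/\kappa-\kappa^2.$$

Let $B_{ij}$ be the block of $B$ that pairs the slices $\tau_i$ and $\tau_j$, and put $b_{ij}(s)=B_{ij}(e^{k_1x},e^{k_2x})$. Since $I$ is compact, $b_{ij}$ is entire of exponential type and bounded on the imaginary axis. By analytic continuation of (16), for all $s\in\mathbb C$,

$$\Lambda(\kappa,\omega(s))=\Big(\frac{\omega(s)}\kappa-\kappa^2\Big)\sum_{i,j}e^{-\tau_ik_1^3-\tau_jk_2^3}\,b_{ij}(s).\tag{17}$$

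**Different times do not couple.** The exponent in (17) equals

$$(\tau_i-\tau_j)s^3-\tfrac32\kappa(\tau_i+\tau_j)s^2$$

plus an affine function of $s$. The left side of (17) has order at most $2$. By Borel's theorem with $d=3$, the terms sharing any given nonzero value of $\tau_i-\tau_j$ sum to zero. Within such a group the numbers $\tau_i+\tau_j$ are distinct. Borel's theorem with $d=2$ then gives $b_{ij}\equiv0$ for $i\ne j$.

**Different positions do not couple.** Since $B$ is symmetric, $b_{ii}$ is even. Thus $b_{ii}(s)=\beta_i(\omega(s))$ for an entire function $\beta_i$ with $|\beta_i(\omega)|\le Ce^{C|\omega|^{1/2}}$. Taking $s$ imaginary shows that $\beta_i$ is bounded on $(-\infty,\kappa^3/4]$. Equation (17) becomes

$$\Lambda(\kappa,\omega)=\Big(\frac\omega\kappa-\kappa^2\Big)\sum_ie^{-\tau_i\omega}\beta_i(\omega).\tag{18}$$

By Lemma 5, each $(\omega/\kappa-\kappa^2)\beta_i$ is a polynomial, and hence so is the entire function $\beta_i$. Being bounded on a half-line, $\beta_i$ is constant. Evaluating at $s=\kappa/2$ gives

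$$B_{ii}(e^{k_1x},e^{k_2x})=B_{ii}(1,e^{(k_1+k_2)x})\qquad\text{for all }k_1,k_2>0.$$

Let $w_i$ be the signed measure on $I$ representing $B_{ii}(1,\cdot)$, and put $w=\sum_i\delta_{\tau_i}\otimes w_i$. The functions $e^{kx}$ with $k>0$ span a dense subspace of $C(I)$. Together with the vanishing of the off-diagonal blocks, this proves (9).

**Higher orders.** We now have $\beta_i=\int e^{\kappa x}dw_i$. Since $\mathcal Le^{\kappa x-\omega\tau}=(\omega/\kappa-\kappa^2)e^{\kappa x-\omega\tau}$, equation (18) reads

$$\Lambda(\kappa,\omega)=\int\mathcal L\big(e^{\kappa x-\omega\tau}\big)\,dw.$$

Substituting into (15) and using (4), we obtain, for small $\epsilon$,

$$J(u_{k,\epsilon})=\int\mathcal Lu_{k,\epsilon}\,dw=\int u_{k,\epsilon}^2\,dw.$$

Analyticity extends this identity to $\mathcal P$. Restoring the affine part of $\Phi$ gives (10).

**The joint representation.** Here $\ell$ depends only on the slices at $0$ and $T$. Thus $\Lambda(\kappa,\cdot)$ is a linear combination of $1$ and $e^{-T\omega}$, and the terms $\omega e^{-\tau_i\omega}$ in (18) must vanish. Hence $\int e^{\kappa x}dw_i=0$ for all $\kappa>0$, and $w=0$. □

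## C PROOFS OF THE APPLICATIONS

### C.1 PROOF OF COROLLARY 1

We follow Reeves & Pfister (2025). Take $f\sim\nu'$ independent of the $\xi_i$, and put $Y_j=s_jf+\sqrt\Delta\sum_{i<j}\xi_i$. Then $t_jY_j/s_j\sim\mu_{t_j}'$. Set $D_0=0$ and $D_j=D(t_j,t_j(Y_j-h)/s_j)$.

Let $\mathsf e(s)$ be the minimum mean-square error, in $\mathcal H$, of estimating $f$ from $sf+\sqrt s\,\xi$. It is nonincreasing in $s$. By (12) and orthogonality,

$$\mathbb E\|f-D_j\|_{\mathcal H}^2=\mathsf e(s_j)+\varepsilon_j^2\qquad(j\ge1).$$

Apply the chain rule for relative entropy and the Cameron–Martin formula conditionally on $f$, and then average over $f$. With $\mathsf I$ denoting mutual information, this gives

$$D_{\rm KL}\big(\mathrm{Law}(Y)\,\|\,\mathrm{Law}(\eta)\big)+\mathsf I(f;Y)=\frac\Delta2\sum_{j=0}^{K-1}\mathbb E\|f-D_j\|_{\mathcal H}^2.\tag{19}$$

By Guo et al. (2005), $\mathsf I(\Pi_nf;\Pi_nY_K)=\frac12\int_0^{s_K}\mathsf e_n(s)\,ds$, where $\mathsf e_n$ is the corresponding error in the first $n$ coordinates. Observing more coordinates cannot increase that error, so

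$$\mathsf e_n(s)\ge\mathbb E\big\|\Pi_n\big(f-\mathbb E[f\mid sf+\sqrt s\,\xi]\big)\big\|_{\mathcal H}^2\ \uparrow\ \mathsf e(s).$$

Consequently,

$$\mathsf I(f;Y)\ge\frac12\int_0^{s_K}\mathsf e(s)\,ds\ge\frac\Delta2\sum_{j=1}^K\mathsf e(s_j).$$

The relative entropy in (19) is therefore at most $\frac\Delta2(R^2+\sum_j\varepsilon_j^2)$. Since $\sigma_{\min}^2Y_K\sim\mu_1'$, the data-processing inequality completes the proof. □

### C.2 PROOF OF COROLLARY 2

Put $r=t/\sigma_t$ and $\pi_0=\nu^{r,0}$. By (12), $\hat u$ is the mean of $\pi\propto e^{-J}\pi_0$. We have $D_{\rm KL}(\pi\|\pi_0)\ge0$ and $\pi_0\ge e^{-r^2R^2/2}\nu$. Hence

$$\mathbb E_\pi J\le-\log\mathbb E_{\pi_0}e^{-J}\le\lambda\varrho^2+\frac{r^2R^2}2-\log\nu\{\|f_0-y\|_{L^2}\le\varrho\}.$$

For a solution $f$, subtracting the equations for $f$ and $u$ and integrating by parts gives

$$\frac d{d\tau}\|f_\tau-u_\tau\|_{L^2}^2=-2\int\partial_xu\,(f-u)^2\,dx.$$

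Thus $\|f_\tau-u_\tau\|_{L^2}^2\le e^{2T\|\partial_xu\|_\infty}J(f)/\lambda$. Average over $\pi$ and apply Jensen's inequality. □

### C.3 PROOF OF PROPOSITION 1

At $\tau=0$, write $F(x)=\sum_Sc_Se^{k_Sx}$, where $c_S>0$ and $k_S=\sum_{j\in S}k_j\in[0,\kappa]$. Put $b=\pi/\kappa$.

Since $N\ge2$, some $k_S$ lies in $(0,\kappa)$. Hence $\operatorname{Im}F(x+is)>0$ for $0<s\le b$. It follows that $y=6(\log F)''$ is holomorphic and exponentially decaying on the strip $|\operatorname{Im}x|\le b$.

Let $\vartheta(x)=\arg F(x+ib)\in(0,\pi)$. Its limits at $-\infty$ and $+\infty$ are $0$ and $\pi$. Moreover,

$$|F(x+ib)|^2\,\vartheta'(x)=\frac12\sum_{S,S'}c_Sc_{S'}e^{(k_S+k_{S'})x}(k_S-k_{S'})\sin\big(b(k_S-k_{S'})\big)\ge0,$$

because $b|k_S-k_{S'}|\le\pi$. Thus $\varpi=\vartheta'/\pi$ is a probability density.

Finally, $y(x+ib)-y(x-ib)=12i\vartheta''(x)$. Taking Fourier transforms gives $\sinh(b\xi)\,\widehat y=6\pi\xi\,\widehat\varpi$. By (3), this is $y=\varpi*q_\kappa$. □
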